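# The Cumulant Markov Property for a Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of directed acyclic graphs (DAGs) describes a causal process whose graph changes with unobserved variables such as time. Existing global Markov properties identify conditional independence (CI) relations of such a mixture, but the mixture obeys many other equations. We find them in two steps. First, we introduce *mechanism cumulants* and a graphical criterion, *κ-separation*, under which their interactions vanish. This holds for arbitrary densities, any number of independent mixture variables, and latent confounders whose edges may switch. Second, we prove that for discrete variables these equations generate every polynomial constraint on the observational and interventional distributions. With one mixture variable and no other hidden variables, we obtain a complete and explicit list of equations in the observational density alone. We also compute the dimension of that model, which can be exponentially smaller than its CI relations allow.

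**Keywords:** Causality, Global Markov Property, Mixture of DAGs, Equality Constraints, Cycles

## 1. The Problem

A causal system may run in one direction at some times and in the opposite direction at others. A single DAG cannot describe such a system. Strobl (2019a), building on Spirtes (1994), therefore let an unobserved variable $T$ select both the DAG and the conditional densities:

$$f(x)=\mathbb E\Big[\prod_{i=1}^p f\big(x_i\mid x_{\mathrm{Pa}_{\mathbb G^T}(i)},T\big)\Big].\tag{1}$$

Only the children of $T$ may change their parents or their conditional densities. Causal discovery in this framework depends on knowing what Equation (1) implies about the data.

Consider a feedback loop between $X_3$ and $X_4$ with two stationary inputs $X_1$ and $X_2$. With probability $\pi$ we sample the system while $X_1\to X_3\to X_4$, and otherwise while $X_2\to X_4\to X_3$. Then

$$f(x_3,x_4\mid x_1,x_2)=\pi f_1(x_3,x_4\mid x_1)+(1-\pi)f_2(x_3,x_4\mid x_2).$$

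The inputs combine additively because they never act at the same time. This restriction is testable. It is not a CI relation, since both inputs remain relevant.

In this report, we derive a Markov property that accounts for all such equations. Earlier Markov properties for mixtures concern CI alone. Spirtes (1994) used the union of the DAGs. Strobl (2019b, Theorem 1) stated that m-d-separation in a *mother graph* implies CI. Saeed et al. (2020) reported counterexamples to Strobl's constructions. They proved a global Markov property for a graph in which the DAGs share one mixture vertex, and showed that some mixture is faithful to that graph. Strobl (2023) extended their property to continuous and multivariate $T$, and Varıcı et al. (2024) studied the pairs that a mixture makes inseparable. Our property implies every CI relation that holds throughout the model (Corollary 1), and it is strictly stronger than all of these relations together (Section 5). Theorem 4 gives its explicit form for the model of Strobl (2019b).

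The closest completeness result concerns a single DAG with hidden variables. Evans (2018) proved that the constraints of Tian and Pearl (2002), which define the nested Markov model (Richardson et al., 2023), are the only equality constraints on a discrete observational distribution. Kang and Tian (2007) posed the corresponding problem for interventional distributions. We take two ideas from Evans: perturbing the uniform distribution, and indexing the perturbations by symmetric differences over confounded sets. Coordinates indexed by connected sets also appear in Drton and Richardson (2008). Signed probabilities, which we use inside one proof, appear in Al-Safi and Short (2013) and Becsi and Hoban (2026). The single-DAG theory does not settle the problem for mixtures. It misses the additivity above, and first-order perturbations can give the wrong dimension once the graph switches (Section 5).

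## 2. Preliminaries

### 2.1 Graphical Terminology

We identify the observed variables $X_1,\dots,X_p$ with $V=\{1,\dots,p\}$. Our DAGs also contain *hidden* vertices, which have no parents. For $S\subseteq V$, let $\mathrm{Pa}_{\mathbb G}(S)$ be the set of observed vertices with a child in $S$. This set may overlap $S$. All edges of a *directed path* point forward. We write $S\triangle D$ for the symmetric difference.

Join two members of a non-empty set $S\subseteq V$ whenever they have a common hidden parent in $\mathbb G$. We call $S$ *confounded* in $\mathbb G$ if the resulting undirected graph on $S$ is connected. Singletons count as confounded.

### 2.2 Mother Graph

The hidden variables are *mixture variables* $T=(T_1,\dots,T_s)$ and *latent confounders* $L=(L_1,\dots,L_m)$, all mutually independent. We write $T_j=(R_j,U_j)$. The *regime* $R_j$ has a fixed distribution and takes part in selecting the graph. The component $U_j$ lets the conditional densities vary within a regime. The state spaces and distributions of $U_j$ given $R_j$, and of the confounders, are unrestricted.

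Each $i\in V$ has a fixed set $J_i\subseteq\{1,\dots,s\}$. A measurable map assigns a DAG $\mathbb G^r$ to each regime vector $r$, subject to two rules:

1. The mixture variables that are parents of $i$ are the $T_j$ with $j\in J_i$.
2. The other parents of $i$, observed or latent, depend on $r$ only through $r_{J_i}$.

We write $\mathbb G^t$ for the DAG selected by $T=t$. The DAGs that occur with positive probability are the *sub-DAGs*, and their collection is the *mother graph* $\mathcal M$. The union of the sub-DAGs may contain cycles. The model of Strobl (2019b) is the case $s=1$, $m=0$.

### 2.3 Further Details on the Model

Each $X_i$ takes values in a standard Borel space with a reference probability measure $\mu_i$ that is not a point mass. Densities are taken with respect to $\mu=\bigotimes_i\mu_i$, and equalities between them hold almost everywhere. Any σ-finite reference measure can be replaced by an equivalent probability measure, so this covers the usual densities. Let $\mathsf I_i$ be the operator that integrates out $x_i$ against $\mu_i$.

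A *mechanism* for $i$ is a measurable function $\theta_i(x,t,l)\ge0$ with $\mathsf I_i\theta_i=1$. It depends on $t$ only through $t_{J_i}$. For each fixed $t$, it depends on $(x,l)$ only through $x_i$ and the parents of $i$ in $\mathbb G^t$. A *signed mechanism* satisfies the same conditions with boundedness in place of non-negativity.

Following Tian and Pearl (2002), put

$$Q_S(x)=\mathbb E\prod_{i\in S}\theta_i(x,T,L),\qquad S\subseteq V.\tag{2}$$

This is the density of $X_S$ when an intervention sets the other observed variables to $x_{V\setminus S}$. In particular, $Q_V$ is the observational density $f$.

A *family* is any collection $Q=(Q_S)_{S\subseteq V}$ of real measurable functions with $Q_\emptyset=1$. The *model* is the set of families (2) obtained from all choices of hidden variables and mechanisms. The *observational model* is the set of their densities $Q_V$.

In the *discrete case*, $X_i$ has finitely many states, say $d_i\ge2$, each of positive $\mu_i$-mass. A *constraint* is then a polynomial in the numbers $Q_S(x)$, $S\neq\emptyset$, that vanishes on the model. It is *observational* if it involves only $Q_V$. The *dimension* of a set is that of the smallest real algebraic set containing it. An injective polynomial image of a non-empty open semialgebraic subset of $\mathbb R^d$ has dimension $d$ (Bochnak et al., 1998, Section 2.8).

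### 2.4 Interactions

For $D\subseteq V$, the *$D$-interaction* of an integrable function $g$ is

$$\Delta_Dg=\prod_{i\in D}(1-\mathsf I_i)\prod_{i\notin D}\mathsf I_i\;g.$$

The $\mathsf I_i$ are commuting projections. Hence the $\Delta_D$ are projections, $\Delta_D\Delta_{D'}=0$ for $D\ne D'$, and $g=\sum_D\Delta_Dg$. This is the decomposition of Hoeffding (1948).

In the discrete case, fix for each $i$ a basis of the functions of $x_i$ with $\mu_i$-mean zero. The products $\prod_{i\in D}\varphi_i(x_i)$ of these basis functions form a basis $\mathcal B_D$ of the range of $\Delta_D$. It has $\prod_{i\in D}(d_i-1)$ elements.

## 3. New Definitions

We first change coordinates. Join two members of $S$ whenever $J_i\cap J_{i'}\ne\emptyset$, and call the connected components the *blocks* of $S$. Let $\Pi(S)$ be the set of partitions of $S$ into unions of blocks.

**Definition 1.** The *moments* and *mechanism cumulants* of a family $Q$ are

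$$M_S=\sum_{P\subseteq S}(-1)^{|S\setminus P|}Q_P,\qquad 
\kappa_S=\sum_{\sigma\in\Pi(S)}(-1)^{|\sigma|-1}(|\sigma|-1)!\prod_{P\in\sigma}M_P\quad(S\ne\emptyset).\tag{3}$$

For a family of the form (2), we have $M_S=\mathbb E\prod_{i\in S}h_i$ with $h_i=\theta_i-1$. Thus $\kappa_S$ is the joint cumulant of the products $\prod_{i\in B}h_i$, one for each block $B$ of $S$. Keeping each block intact ensures that different factors in a term of (3) never use the same mixture variable.

We will use the usual generating function for cumulants (see Speed, 1983). Attach commuting symbols $z_B$ with $z_B^2=0$ to the blocks of $S$. Then $\kappa_S$ is the coefficient of $\prod_Bz_B$ in

$$\log\sum_{P}M_P\prod_{B\subseteq P}z_B,\tag{4}$$

where $P$ ranges over the unions of blocks, including $\emptyset$. Exponentiation and inclusion–exclusion give

$$M_S=\sum_{\sigma\in\Pi(S)}\prod_{P\in\sigma}\kappa_P,\qquad Q_S=\sum_{P\subseteq S}M_P.\tag{5}$$

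Each $\kappa_S$ equals $Q_S$ plus a polynomial in the $Q_P$ with $P\subsetneq S$. The map $Q\mapsto\kappa$ is therefore a pointwise polynomial bijection, with inverse (5).

We next state the graphical criterion.

**Definition 2.** Let $S,D\subseteq V$ with $S\ne\emptyset$. The pair $(S,D)$ is *κ-connected* in $\mathcal M$ if some sub-DAG $\mathbb G$ satisfies both of the following conditions:

1. $S$ is confounded in $\mathbb G$;
2. $S\triangle D\subseteq\mathrm{Pa}_{\mathbb G}(S)$.

Otherwise the pair is *κ-separated*.

Both conditions must hold in the same sub-DAG. They can be checked in time linear in the size of $\mathcal M$.

**Definition 3.** A family has the *cumulant Markov property* if every $\kappa_S$ is integrable and $\Delta_D\kappa_S=0$ for every κ-separated pair $(S,D)$.

The following lemma explains the second condition of Definition 2. It adapts the argument of Evans (2018, Lemma 3.7).

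**Lemma 1.** *In the discrete case, suppose that $S\triangle D\subseteq\mathrm{Pa}_{\mathbb G}(S)$ and $\varphi\in\mathcal B_D$. Then $\varphi=\prod_{i\in S}g_i$, where $g_i$ depends only on $x_i$ and $x_{\mathrm{Pa}_{\mathbb G}(i)}$, and $\mathsf I_ig_i=0$.*

*Proof.* Write $\varphi=\prod_{i\in D}\varphi_i$. For $i\in S\cap D$, let $u_i=\varphi_i$. For $i\in S\setminus D$, fix a state $a$ and let $u_i=\mathbf 1\{x_i=a\}-\mu_i(a)$. This function has mean zero and never vanishes. Choose a child $\mathrm{ch}(j)\in S$ for each $j\in S\triangle D$, and set

$$g_i=u_i\prod_{j\in D\setminus S:\ \mathrm{ch}(j)=i}\varphi_j\prod_{j\in S\setminus D:\ \mathrm{ch}(j)=i}u_j^{-1}.$$

Only the factor $u_i$ involves $x_i$, so $\mathsf I_ig_i=0$. In $\prod_{i\in S}g_i$, each $u_j$ with $j\in S\setminus D$ cancels and each $\varphi_j$ with $j\in D$ occurs once. ∎

A simpler criterion will suffice for the observational results.

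**Definition 4.** A set $D$ is *supported* on $W\subseteq V$ if $D\cap W\ne\emptyset$ and, in some single sub-DAG, every member of $D\setminus W$ has a directed path to $D\cap W$ whose later vertices all lie in $W$.

**Lemma 2.** *Let $W$ be a singleton or the set of children of a mixture variable. Then $D$ is supported on $W$ if and only if $(S,D)$ is κ-connected for some $S\subseteq W$.*

*Proof.* Every non-empty subset of $W$ is confounded in every sub-DAG, so only the second condition of Definition 2 matters.

Suppose that it holds for a non-empty $S\subseteq W$ in $\mathbb G$. By acyclicity, some member of $S$ has no child in $S$, and this member must lie in $D$. Starting from any member of $D\setminus W$, move to a child in $S$, and continue while the current vertex lies in $S\setminus D$. The path ends in $S\cap D$. Hence $D$ is supported on $W$.

Conversely, suppose that $\mathbb G$ contains the paths of Definition 4. Let $S$ consist of $D\cap W$ and all members of $W$ with a directed path to $D\cap W$ inside $W$. Every member of $S\setminus D$ has a child in $S$, and so does every member of $D\setminus S=D\setminus W$. ∎

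## 4. Main Result

We begin with soundness, which places no restriction on the densities.

**Theorem 1 (Cumulant Markov Property).** *Every family in the model has the cumulant Markov property. So does every family (2) built from signed mechanisms.*

*Proof.* We first justify the changes in the order of integration. Fix $t$, and fix a possibly different value $l^{(i)}$ of $L$ for each $i$. For non-negative mechanisms, integration in a reverse topological order of $\mathbb G^t$ gives

$$\int\prod_{i\in S}|h_i(x,t,l^{(i)})|\,d\mu\le\int\prod_{i\in S}\big(1+\theta_i(x,t,l^{(i)})\big)\,d\mu=2^{|S|}.$$

Signed mechanisms are bounded. In both cases, Fubini's theorem applies to the products below, once each factor is written with its own independent copy of $L$.

Let $M_P^t(x)=\mathbb E\prod_{i\in P}h_i(x,t,L)$, and define $\kappa_S^t$ from these moments as in (3). Different parts of a partition $\sigma\in\Pi(S)$ use disjoint sets of mixture variables. The random variables $M_P^T(x)$, $P\in\sigma$, are therefore independent, and

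$$\prod_{P\in\sigma}M_P=\mathbb E\prod_{P\in\sigma}M_P^T.$$

It follows that $\kappa_S$ is integrable and $\kappa_S=\mathbb E\,\kappa_S^T$.

Now let $(S,D)$ be κ-separated. It suffices to prove that $\Delta_D\kappa_S^t=0$ whenever $\mathbb G=\mathbb G^t$ is a sub-DAG. At least one of three cases applies.

1. *$S$ is not confounded in $\mathbb G$.* Then $S$ splits into non-empty sets $S'$ and $S''$ with no hidden parent in common. Each is a union of blocks. At this $t$ their mechanisms use disjoint sets of confounders, so $M_P^t=M^t_{P\cap S'}M^t_{P\cap S''}$. The sum in (4) factors, and its logarithm is a series in the symbols of $S'$ plus a series in the symbols of $S''$. Hence $\kappa_S^t=0$.

2. *Some $i\in D\setminus S$ has no child in $S$.* Then $\kappa_S^t$ does not depend on $x_i$, so $(1-\mathsf I_i)\kappa_S^t=0$.

3. *Some $i\in S\setminus D$ has no child in $S$.* In each product $\prod_{P\in\sigma}M_P^t$, the argument $x_i$ then occurs only through $h_i$, which occurs once. Since $\mathsf I_ih_i=0$, we get $\mathsf I_i\kappa_S^t=0$.

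In each case $\Delta_D\kappa_S^t=0$. ∎

We now show that the property leaves nothing out.

**Theorem 2 (Completeness).** *In the discrete case:*

1. *Every family that has the cumulant Markov property and is sufficiently close to the family $Q_S\equiv1$ belongs to the model.*
2. *A polynomial is a constraint if and only if it lies in the ideal generated by the polynomials $\Delta_D\kappa_S(x)$ with $(S,D)$ κ-separated.*
3. *The model has dimension $\sum_{(S,D)}\prod_{i\in D}(d_i-1)$, where the sum is over the κ-connected pairs. Some family in the model has $\Delta_D\kappa_S\ne0$ for all of these pairs at once.*

*Proof.* Let $\Gamma$ be the set of triples $\gamma=(S_\gamma,D_\gamma,\varphi_\gamma)$ with $(S_\gamma,D_\gamma)$ κ-connected and $\varphi_\gamma\in\mathcal B_{D_\gamma}$. Families with the cumulant Markov property correspond bijectively to vectors $k\in\mathbb R^\Gamma$ through

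$$\kappa_S=\sum_{\gamma:\,S_\gamma=S}k_\gamma\varphi_\gamma.\tag{6}$$

We will realize every such $k$ with signed mechanisms.

*Step 1: the construction.* For each $\gamma$, fix a sub-DAG $\mathbb G_\gamma$ that satisfies Definition 2 for $(S_\gamma,D_\gamma)$, and make three choices.

- Use Lemma 1 in $\mathbb G_\gamma$ to write $\varphi_\gamma=\prod_{i\in S_\gamma}g_{\gamma i}$.
- Choose a tree with vertex set $S_\gamma$ such that the ends of each edge have a common hidden parent in $\mathbb G_\gamma$. For each edge $e$, create a uniform random sign $\varepsilon_{\gamma e}\in\{-1,1\}$ and store it in one such parent.
- Let $\chi_{\gamma i}$ indicate that $i$ has the same parents in $\mathbb G^T$ as in $\mathbb G_\gamma$. This is a function of $R_{J_i}$. Put $\pi_\gamma=\mathbb E\prod_{i\in S_\gamma}\chi_{\gamma i}$, so that $\pi_\gamma\ge\mathbb P(\mathbb G^T=\mathbb G_\gamma)>0$.

All signs are independent of each other and of the regimes. Each $U_j$ is the vector of signs stored in $T_j$, and each confounder is the vector of signs stored in it. The hidden variables are thus mutually independent.

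Given $c\in\mathbb R^\Gamma$, let $w_{\gamma i}=c_\gamma/\pi_\gamma$ for one fixed $i\in S_\gamma$, and let $w_{\gamma i}=1$ for the others. Define $\theta_i=1+h_i$ by

$$h_i=\sum_{\gamma:\,i\in S_\gamma}w_{\gamma i}\,\chi_{\gamma i}\,g_{\gamma i}\prod_{e\ni i}\varepsilon_{\gamma e},$$

where $e$ ranges over the edges of the tree of $\gamma$ that meet $i$. The term for $\gamma$ vanishes unless $i$ has its parents from $\mathbb G_\gamma$. In that event, it uses only $x_i$ and those parents. Also $\mathsf I_ih_i=0$. Hence the $\theta_i$ are signed mechanisms, and Theorem 1 shows that their cumulants have the form (6) for some vector $k(c)$.

*Step 2: the map $c\mapsto k(c)$ is invertible.* Expand $M_S=\mathbb E\prod_{i\in S}h_i$. A term of the expansion assigns to each $i\in S$ a triple $\gamma$ with $i\in S_\gamma$.

Suppose that the vertices assigned to some $\gamma$ form a non-empty proper subset of $S_\gamma$. Some edge of its tree then has exactly one end in that subset. The sign of this edge occurs exactly once in the term, so the term has expectation zero.

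The surviving terms therefore partition $S$ into sets $S_\gamma$. A term with a single part contributes

$$\frac{c_\gamma}{\pi_\gamma}\,\mathbb E\Big[\prod_{i\in S}\chi_{\gamma i}\Big]\prod_{i\in S}g_{\gamma i}=c_\gamma\varphi_\gamma.$$

A term with several parts involves only coefficients $c_{\gamma'}$ with $S_{\gamma'}\subsetneq S$. The same is true of every $M_P$ with $P\subsetneq S$. Substituting in (3) and comparing with (6) gives

$$k_\gamma(c)=c_\gamma+\big(\text{a polynomial in the }c_{\gamma'}\text{ with }S_{\gamma'}\subsetneq S_\gamma\big).$$

We can solve these equations in order of increasing $|S_\gamma|$. Thus $c\mapsto k(c)$ is a bijection of $\mathbb R^\Gamma$ with a polynomial inverse.

*Step 3: positivity.* As $k$ ranges over the cube $[-1,1]^\Gamma$, the corresponding $c$ stays bounded, and so do the $h_i$. Choose $\lambda>0$ such that $\lambda|h_i|<1$ throughout this range. The functions $1+\lambda h_i$ are then positive mechanisms. Replacing $h_i$ by $\lambda h_i$ multiplies both $M_S$ and $\kappa_S$ by $\lambda^{|S|}$. The model therefore contains every family (6) with $|k_\gamma|\le\lambda^{|S_\gamma|}$ for all $\gamma$. Together with Theorem 1, this proves parts 1 and 3.

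*Step 4: the ideal.* Every member of the stated ideal is a constraint by Theorem 1. For the converse, expand each $\kappa_S$ of an arbitrary family in the basis $\bigcup_D\mathcal B_D$. By (3) and (5), the coefficients form a polynomial coordinate system on the space of families. They consist of $k\in\mathbb R^\Gamma$ and of coordinates $k'$ attached to the κ-separated pairs. The coordinates $k'$ generate the stated ideal, because they have the same linear span as its generators.

Any constraint can be written as $P_0(k)$ plus a member of this ideal, for some polynomial $P_0$. By Step 3, $P_0$ vanishes on an open set. Hence $P_0=0$. ∎

The constraints thus depend on the regime distributions only through the list of sub-DAGs. The theorem also gives a finite test for observational constraints, although the hidden variables are unrestricted. Substitute (6) into (5) to express $f=Q_V$ as a polynomial in $k$. A polynomial in $f$ is a constraint exactly when this substitution makes it identically zero.

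We next recover the global Markov property on general state spaces. An *integral identity* is an equation $\Psi(Q)=0$, where $\Psi$ is built from the $Q_S$ and constants by finitely many sums, products and applications of the $\mathsf I_i$. Writing $f_Y=\prod_{i\notin Y}\mathsf I_iQ_V$, the relation $A\perp\!\!\!\perp B\mid C$ is the integral identity $f_{A\cup B\cup C}f_C-f_{A\cup C}f_{B\cup C}=0$.

**Corollary 1.** *A bounded family with the cumulant Markov property satisfies every integral identity that holds throughout the model. In particular, it satisfies every CI relation given by a sound separation criterion for the model.*

*Proof.* For each $i$, choose increasing finite partitions that generate the σ-field of $X_i$, each with at least two cells of positive mass. Let $\kappa_S^n$ be the conditional expectation of $\kappa_S$ under $\mu$, given the $n$th product partition. This operation commutes with every $\mathsf I_i$. The family $Q^n$ with cumulants $\kappa_S^n$ therefore has the cumulant Markov property.

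Regard $Q^n$ as a discrete family whose states are the cells of positive mass, merging any null cells into one of these. Discrete mechanisms lift to step-function mechanisms on the original spaces. The values of $\Psi$ are hence constraints of the discrete model, and Theorem 2 gives $\Psi(Q^n)=0$.

By martingale convergence, $\kappa_S^n\to\kappa_S$ in $L^1(\mu)$ with a uniform bound. Sums, products and the $\mathsf I_i$ preserve this kind of convergence. Hence $\Psi(Q)=0$. ∎

We now eliminate the interventions. **For the rest of this section, assume that there are no latent confounders and that $|J_i|\le1$ for every $i$.** The blocks $W_1,\dots,W_b$ of $V$ are then the non-empty sets of children of the mixture variables, together with one singleton for each remaining variable. We call an integrable function $F$ *admissible* for $W_a$ if

$$\Delta_D(F-1)=0\quad\text{for every }D\text{ not supported on }W_a.\tag{7}$$

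**Lemma 3.** *If a family has the cumulant Markov property, then $Q_V=\prod_aQ_{W_a}$ and each $Q_{W_a}$ is admissible for $W_a$. Conversely, any admissible $F_1,\dots,F_b$ are the functions $Q_{W_a}$ of a family with this property. Its cumulants can be taken to be sums of interactions of the $F_a-1$.*

*Proof.* A set that meets two blocks of $V$ is never confounded, so its cumulant vanishes. The blocks of $S$ are the non-empty sets $S\cap W_a$. Equation (5) therefore gives $M_S=\prod_a\kappa_{S\cap W_a}$, with the convention $\kappa_\emptyset=1$. Summing over $S$ yields

$$Q_V=\prod_aQ_{W_a},\qquad Q_{W_a}=1+\sum_{\emptyset\ne S\subseteq W_a}\kappa_S.$$

Admissibility follows from Lemma 2.

For the converse, use Lemma 2 to choose, for each $D$ supported on $W_a$, a set $S(a,D)\subseteq W_a$ such that $(S(a,D),D)$ is κ-connected. For non-empty $S\subseteq W_a$, let $\kappa_S$ be the sum of $\Delta_D(F_a-1)$ over those $D$ with $S(a,D)=S$. Set all other cumulants to zero. This family has the cumulant Markov property, and the last display gives $Q_{W_a}=F_a$. ∎

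**Theorem 3.** *In the discrete case, let $\mathcal N$ be the set of products $f=\prod_aF_a$ in which each $F_a$ is positive and admissible for $W_a$.*

1. *Every positive density of the observational model lies in $\mathcal N$. Every member of $\mathcal N$ is a density that satisfies all observational constraints.*
2. *Each $f\in\mathcal N$ determines its factors: $F_a$ is the unique maximizer of $\int f\log F\,d\mu$ over the positive $F$ admissible for $W_a$.*
3. *Every $f\in\mathcal N$ sufficiently close to $1$ lies in the observational model.*
4. *The observational model has dimension*
$$\sum_{a=1}^b\ \sum_{D\text{ supported on }W_a}\ \prod_{i\in D}(d_i-1).$$

*Proof.* In the model, the factors $Q_{W_a}$ are non-negative, so they are positive when $f$ is. They are admissible by Theorem 1 and Lemma 3. Conversely, Lemma 3 and Theorem 2 show that every product of admissible factors satisfies every observational constraint. One such constraint is $\int f\,d\mu=1$. This proves part 1.

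Let $F$ be positive and admissible for $W_a$. Then $fF/F_a$ is again a product of admissible factors, so it integrates to one. Consequently

$$\int f\log\frac F{F_a}\,d\mu\le\int f\Big(\frac F{F_a}-1\Big)d\mu=0,$$

with equality only if $F=F_a$. This proves part 2.

Admissible functions have mean one, because $\emptyset$ is never supported. The non-negative ones therefore form a compact set. Suppose that $f^n\in\mathcal N$ and $f^n\to1$. Any limit point of the factors has product one, so it consists of positive functions. By part 2, they all equal one. Hence the factors of $f^n$ tend to one, and the cumulants supplied by Lemma 3 tend to zero. Part 3 now follows from Theorem 2.

Finally, the positive admissible factors form a non-empty open subset of the affine space of all admissible factors. A polynomial that vanishes on $\mathcal N$ thus vanishes on all their products, and so on the observational model. With part 1, this shows that the two sets have the same dimension. By part 2, $\mathcal N$ is an injective polynomial image of that open set, whose dimension is the stated sum. ∎

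Part 2 recovers each factor by maximizing a concave function, and it needs no common causal order. With one mixture variable, the factors have a closed form.

**Theorem 4 (One Mixture Variable).** *Let $s=1$ and $m=0$, and let $W\ne\emptyset$ be the set of children of $T$. For a positive density $f$, consider the equations*

$$\Delta_D\left(\frac{f(x)}{\prod_{i\notin W}f(x_i\mid x_{\mathrm{Pa}(i)})}-1\right)=0\quad\text{for every }D\text{ not supported on }W.\tag{8}$$

1. *Every positive density of the observational model satisfies (8).*
2. *If $f$ and $1/f$ are bounded and (8) holds, then $f$ satisfies every CI relation that holds throughout the model.*
3. *In the discrete case, a positive density satisfies (8) if and only if it satisfies every observational constraint. A density sufficiently close to $1$ satisfies (8) if and only if it lies in the observational model.*

*Proof.* Let $i\notin W$. Given $T=t$, the conditional density of $X_i$ given its parents is $\theta_i$. Neither $\theta_i$ nor the parent set depends on $t$, so averaging over $T$ gives $f(x_i\mid x_{\mathrm{Pa}(i)})=\theta_i$. The ratio in (8) is therefore $Q_W$. Part 1 follows from Theorem 1 and Lemma 3.

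For $i\notin W$, the sets supported on $\{i\}$ are those with $i\in D\subseteq\{i\}\cup\mathrm{Pa}(i)$. A function $F$ is thus admissible for $\{i\}$ exactly when it depends only on $x_i$ and $x_{\mathrm{Pa}(i)}$ and satisfies $\mathsf I_iF=1$. The conditional density $f(x_i\mid x_{\mathrm{Pa}(i)})$ always has this form. Hence (8) expresses $f$ as a product of positive admissible factors. These factors are bounded when $f$ and $1/f$ are, so Lemma 3 and Corollary 1 give part 2.

In the discrete case, the same observation shows that (8) implies $f\in\mathcal N$. Theorem 3 then gives both "only if" statements of part 3. Conversely, clear the denominators in (8), which are products of marginals of $f$, and multiply by $\prod_xf(x)$. The resulting polynomials vanish on the positive densities of the model by part 1, and on the other densities because of the last factor. They are therefore observational constraints, and a positive density that satisfies them satisfies (8). The remaining implication is part 1. ∎

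## 5. Examples

We first show how much CI relations can miss. Let $X_1,\dots,X_n$ be stationary roots, and let $Y$ be the only child of $T$. The $j$th sub-DAG contains $X_j\to Y$ and no other edge between observed variables. The case $n=2$ is Figure 3(a) of Strobl (2019b). Let all variables take values in $\{-1,1\}$, with $\mu$ uniform.

The sets supported on $\{Y\}$ are $\{Y\}$ and the $n$ sets $\{Y,X_j\}$. Equation (8) says that the roots are independent and

$$f(y\mid x)=1+y\Big(v_0+\sum_{j=1}^nv_jx_j\Big)$$

for some constants $v_j$. This additive form is familiar from the mixture transition model of Raftery (1985). Theorems 3 and 4 show that there are no further constraints and that the dimension is $2n+1$.

No CI relation involving $Y$ holds throughout this model. To see this, use the mechanism $1+yx_j/2$ in regime $j$, so that $v_0=0$ and every other $v_j$ is positive. The marginal density of $Y$ and a set $E$ of roots is $1+y\sum_{j\in E}v_jx_j$. Thus $Y$ depends on each root given any set of other roots. With the remaining arguments fixed, the $2\times2$ table in $(x_j,x_{j'})$ has determinant $-4v_jv_{j'}\ne0$. Two roots are therefore dependent given any set containing $Y$.

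Every valid CI relation hence also holds in the single DAG with all $n$ edges, whose model has dimension $n+2^n$. Even a complete CI criterion leaves that many dimensions, while Equation (8) leaves $2n+1$.

We next consider a confounder that switches. Let $X_2$ be the only child of $T$. Both sub-DAGs contain $X_2\to X_3\leftarrow L$. The first also contains $X_1\to X_2$, and the second contains $L\to X_2$ instead. Their union is the instrumental variable graph, which has no observational equality constraints beyond normalization (Evans, 2018).

Take $S=\{2,3\}$ and any $D$ containing $1$. The set $S$ is not confounded in the first sub-DAG, and $1\notin\mathrm{Pa}(S)$ in the second. The pair is κ-separated, so Theorem 1 shows that

$$\kappa_{\{2,3\}}=Q_{\{2,3\}}-Q_{\{2\}}Q_{\{3\}}=f(x_2,x_3\mid x_1)-f(x_2\mid x_1)\,f(x_3\mid\mathrm{do}(x_2))$$

does not depend on $x_1$. For positive discrete $f$, it follows that

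$$f(x_3\mid\mathrm{do}(x_2))=\frac{f(x_2,x_3\mid x_1)-f(x_2,x_3\mid x_1')}{f(x_2\mid x_1)-f(x_2\mid x_1')}$$

whenever the denominator is non-zero. The right side is a Wald ratio, as in instrumental variable analysis. It must take the same value for all such pairs $x_1,x_1'$, which is an observational constraint once $X_1$ has three states.

Let $(d_1,d_2,d_3)=(3,2,2)$. The κ-connected pairs are as follows.

| $S$ | $D$ | Number of coordinates |
|---|---|---|
| $\{1\}$ | $\{1\}$ | 2 |
| $\{2\}$ | $\{2\},\{1,2\}$ | 3 |
| $\{3\}$ | $\{3\},\{2,3\}$ | 2 |
| $\{2,3\}$ | $\{3\},\{2,3\}$ | 2 |

When the denominators are non-zero, the formulas above recover all nine coordinates from $f$. The observational model therefore has dimension 9 in a simplex of dimension 11. To first order at $k=0$, however, $f=1+\sum_\gamma k_\gamma\varphi_\gamma$, and the last two rows give the same directions. Counting the distinct sets $D$ with their numbers of coordinates gives the correct dimension for a single DAG (Evans, 2018). Here it gives only 7.

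Completeness can also show that a feedback loop is undetectable by observational equality constraints. Let $T_1$ have children $X_1,X_2$ and select one of the edges $X_4\to X_1$ and $X_1\to X_2$. Let $T_2$ have children $X_3,X_4$ and select one of $X_2\to X_3$ and $X_3\to X_4$. The union of the four sub-DAGs contains a directed 4-cycle.

The sets supported on $\{1,2\}$ are $\{1\}$, $\{2\}$, $\{1,2\}$, $\{1,4\}$ and $\{1,2,4\}$. A positive admissible factor is thus a function of $(x_1,x_2,x_4)$ whose integral over $x_1$ is a density of $x_2$ alone. The other block is symmetric. In the discrete case, $\mathcal N$ therefore consists of the positive densities of the form

$$f(x_2)\,f(x_4)\,f(x_1\mid x_2,x_4)\,f(x_3\mid x_2,x_4).$$

By Theorem 3, the mixture has exactly the observational constraints of the single DAG with this factorization.

## 6. Conclusion

We strengthened the global Markov property for a mixture of DAGs to the cumulant Markov property. The new property holds for arbitrary densities and generates every polynomial equality constraint in the discrete case. For the original model with one mixture variable, it reduces to the explicit observational equations (8). These equations give causal discovery algorithms information about which causes act at the same time, including cases where CI tests reveal only the union graph.

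Some questions remain open. We did not characterize inequality constraints. Completeness relies on unrestricted hidden state spaces, so a bound on the number of time points may add constraints, although Theorem 1 still applies. With latent confounders or overlapping mixture variables, we obtained a finite test for observational constraints but no closed-form list of them.
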